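\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}

\title{\bf Multilevel Compressed Katyusha for Distributed Optimization: Separating Global, Local, and Component Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sampling data points and compressing messages both make an iteration of distributed training cheaper, at the price of more iterations. For composite convex finite sums and contraction compressors with parameter $\delta$, Qian, Dong, Richt\'arik and Zhang bounded this price in terms of three smoothness constants: $L_f$ for the global loss, $\bar L$ for the loss on one node, and $L$ for one data point. We give a method whose iteration complexity improves on their bounds and on the later accelerated ones. In its main terms, compression is charged only to $\bar L$, sampling only to $L$, and neither to $L_f$. The method accepts any contraction compressor whose calls are independent, and any convex regularizer. In the strongly convex case we also prove a lower bound for all randomized algorithms, with no span assumption. At high accuracy the two bounds agree up to an absolute constant, except in a parameter window of polylogarithmic width, where they differ by at most a factor $O(\ln^{3/2}(2/\delta))$.
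\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that each of $n$ nodes stores $m$ smooth convex functions $f_i^{(\tau)}:\R^d\to\R$, and that together they have to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} P(x):=f(x)+\psi(x),\qquad f:=\frac1n\sum_{\tau=1}^n f^{(\tau)},\qquad f^{(\tau)}:=\frac1m\sum_{i=1}^m f_i^{(\tau)}.
\end{equation}
The regularizer $\psi$ is proper, closed and convex, and $x^*$ denotes a minimizer of $P$, which is assumed to exist. We write $L_f$, $\bar L$ and $L$ for the smoothness constants of $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$, and $\mu$ for the strong convexity parameter.

To save bandwidth, every message passes through a \emph{contraction compressor}. This is a map $Q$, possibly random, such that for some $\delta\in(0,1]$,
\begin{equation}\label{eq:contraction}
\E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\qquad\text{for all }x\in\R^d.
\end{equation}
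TopK and RandK keep the $K$ largest and $K$ random coordinates, respectively, and both have $\delta=K/d$ \citep{Stich18}. We measure cost as follows.

\begin{definition}\label{def:iteration}
Fix a batch size $b\in[m]:=\{1,\dots,m\}$. In one \emph{iteration}, each node $\tau$ makes at most $b$ oracle calls $(i,x)\mapsto(f_i^{(\tau)}(x),\nabla f_i^{(\tau)}(x))$, then chooses a vector $v$ and broadcasts $Q(v)$. All nodes know $\psi$, a point $x^0\in\operatorname{dom}\psi$, the problem constants and a common random seed. The output is a function of this common knowledge and of the broadcast messages.
\end{definition}

Biased compressors are usually handled by error compensation \citep{Seide14,Stich18}. \citet{Gorbunov20} combined it with variance reduction for $\psi=0$, using an additional unbiased compressor. Our starting point is the EC-LSVRG method of \citet{Qian21}, which needs contraction compressors only. Their Theorem~2.5 shows that it solves \eqref{eq:problem} in
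\begin{equation}\label{eq:source}
O\left(\left(\frac1\delta+\frac1p+\frac{L_f}{\mu}+\frac{L}{n\mu}+\frac{(1-\delta)\bar L}{\delta^2\mu}+\frac{(1-\delta)L}{\delta\mu}\right)\ln\frac1\epsilon\right)
\end{equation}
steps. A step sends two compressed vectors per node and computes a full local gradient with probability $p$, so it corresponds to $b=\lceil pm\rceil$. They obtain smaller bounds when $\psi=0$, when $\E Q(x)=\delta x$, and for the dual methods EC-Quartz and EC-SDCA.

Accelerated rates for \eqref{eq:problem} are achieved by ECLK \citep{Qian20} and by Catalyst versions of the above methods \citep{Qian23}; see Table~\ref{tab:rates}. More is known when the nodes compute full gradients. For independent unbiased compressors, \citet{He23b} showed that ADIANA \citep{Li20} is nearly optimal among linear-span methods, and \citet{Tyurin23} gave accelerated rates that distinguish $L_f$ from $\bar L$. Further results on contraction compressors concern exact gradients or noise of bounded variance, and do not use the finite-sum structure on a node \citep{He23a,Gao25a,Gao25b,Thomsen26}.

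\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcl}
\toprule
Method & $b$ & Iterations, divided by $\ln\frac1\epsilon$\\
\midrule
EC-LSVRG, composite \citep{Qian21} & $1$ & $\frac1\delta+m+\frac{L_f}{\delta^2\mu}+\frac{L}{\delta n\mu}$\\
EC-Quartz, EC-SDCA \citep{Qian21} & $1$ & $\frac1\delta+m+\frac{L_f}{\delta\mu}+\frac{L}{n\mu}$\\
VR-DIANA \citep{Horvath19a} & $1$ & $\frac1\delta+m+\left(1+\frac1{\delta n}\right)\frac L\mu$\\
ECLK with $p=1/m$ \citep{Qian20} & $1$ & $\frac1\delta+m+\frac1\delta\sqrt{\frac{mL_f}{\mu}}+\sqrt{\frac{mL}{\delta n\mu}}$\\
EC-SDCA + Catalyst \citep{Qian23} & $1$ & $\frac1\delta+m+\sqrt{\left(\frac1\delta+m\right)\left(\frac{L_f}{\delta\mu}+\frac{L}{n\mu}\right)}$\\
ADIANA \citep{He23b} & $m$ & $\frac1\delta+\sqrt{\frac{\bar L}{\mu}}+\frac1\delta\sqrt{\frac{\bar L}{n\mu}}$\\
\midrule
This paper & any & $\frac1\delta+\frac mb+\sqrt{\frac{L_f}{\mu}}+\frac1\delta\sqrt{\frac{\bar L}{n\mu}}+\frac1b\sqrt{\frac{mL}{n\mu}}$\\
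\bottomrule
\end{tabular}
\caption{Strongly convex rates for $\delta\le\frac12$, without constants and logarithms. The earlier rates are shown in their most favorable case, $\E Q(x)=\delta x$. The precise form of the last row is \eqref{eq:main}.}
\label{tab:rates}
\end{table}

\subsection{Contributions}

We introduce multilevel compressed Katyusha (MC-Katyusha). As in \citet{Qian21}, the initial error includes the local gradients:
\[
\Psi_0:=P(x^0)-P(x^*)+\frac{G^2}{\bar L},\qquad G^2:=\frac1n\sum_{\tau=1}^n\|\nabla f^{(\tau)}(x^0)\|^2.
\]

\subsubsection{Strongly convex case}

\paragraph{Upper bound.} Put
\begin{equation}\label{eq:T}
\cT:=\frac1\delta+\sqrt{\frac{L_f}{\mu}}+\frac1\delta\sqrt{\frac{\bar L}{n\mu}}+\frac{m/b}{\ln\big(1+\sqrt{mn\mu/L}\big)},\qquad
\cE:=\sqrt{\frac{J^3L}{\delta bn\mu}},
\end{equation}
where the integer $J\le\log_2(3/\delta)$ is defined in \eqref{eq:SJ}. The last term of $\cT$ is at most $\frac mb+\frac1b\sqrt{mL/(n\mu)}$. In both the composite and the smooth case, MC-Katyusha reaches expected error $\epsilon\Psi_0$ within
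\begin{equation}\label{eq:main}
O\left(\frac mb+(\cT+\cE)\ln\frac1\epsilon\right)
\end{equation}
iterations (Theorem~\ref{th:main}). Up to a constant, this never exceeds \eqref{eq:source} or its variants in \citet{Qian21}.

For an example of the gain, take $b=1$, $1/\delta=m$, $n=m^2$, $\bar L=L_f$, $L=\sqrt m\,L_f$ and $\kappa:=L_f/\mu\ge m^2$. Then \eqref{eq:main} is $O(\sqrt\kappa\ln\frac1\epsilon)$, the rate of Nesterov's method with full gradients and no compression. Every earlier bound in Table~\ref{tab:rates} amounts to $\Omega(m\sqrt\kappa\ln\frac1\epsilon)$ gradient evaluations per node.

\paragraph{Lower bound.} For $n\ge2$, small $\epsilon$ and a suitable $Q$, every randomized algorithm needs $\Omega(\frac mb+\cT\ln\frac1\epsilon)$ iterations (Theorem~\ref{th:lower}). We have $\cE\le\cT$ unless
\begin{equation}\label{eq:window}
J^{-3}<\frac{\delta m}{b}<J^3\qquad\text{and}\qquad J^{-6}<\frac{L}{m\bar L}\le1.
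\end{equation}
Outside this window the minimax complexity is therefore determined up to an absolute constant. Inside it, $\cE\le J^{3/2}\cT$, and we do not know whether this factor can be removed.

\subsubsection{Non-strongly convex case}

For $\mu=0$, expected error $\epsilon$ is reached within
\begin{equation}\label{eq:main0}
O\left(\left(\frac1\delta+\frac mb\right)\ln\left(2+\frac{\Psi_0}{\epsilon}\right)+\left(\sqrt{L_f}+\frac1\delta\sqrt{\frac{\bar L}{n}}+\frac1b\sqrt{\frac{mL}{n}}+\sqrt{\frac{J^3L}{\delta bn}}\right)\frac{\|x^0-x^*\|}{\sqrt\epsilon}\right)
\end{equation}
iterations. The corresponding bounds for EC-LSVRG grow like $1/\epsilon$. We claim no lower bound in this case.

\subsubsection{The problem solved by EC-Quartz and EC-SDCA}

That problem is the case $f_i^{(\tau)}(x)=\phi_{i\tau}(A_{i\tau}^\top x)$ of \eqref{eq:problem}. In the notation of \citet[Section~3]{Qian21}, bound \eqref{eq:main} applies to it with $L_f=R^2/\gamma$, $\bar L=\bar R^2/\gamma$, $L=R_m^2/\gamma$ and $\mu=\lambda$.

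\subsection{Compression methods}

MC-Katyusha keeps no error accumulator. It removes the bias of $Q$ by randomizing the \emph{input}, so each message is still a single output of $Q$. Other ways to remove bias use a second, unbiased compressor \citep{Horvath21} or a shared random rotation \citep{Vargaftik21}.

\begin{lemma}\label{lm:debias}
Let $Q$ satisfy \eqref{eq:contraction}. For each $y\in\R^d$ there is a random input $X_y$, with law depending measurably on $y$, such that $C(y):=Q(X_y)$ satisfies
\[
\E\,C(y)=y,\qquad \E\|C(y)\|^2\le\frac2\delta\|y\|^2.
\]
\end{lemma}

\begin{proof}
Write $e(x)=\E Q(x)$ and $s(x)=\E\|Q(x)\|^2$. Then \eqref{eq:contraction} reads
\begin{equation}\label{eq:expand}
2\langle x,e(x)\rangle-s(x)\ge\delta\|x\|^2.
\end{equation}
Let $\mathcal K$ be the convex hull of $\{(e(x),t):x\in\R^d,\ t\ge s(x)\}$. We claim that $(y,t)\in\mathcal K$ whenever $t>\|y\|^2/\delta$. If not, there is $(v,c)\ne0$ with $2\langle v,y'\rangle-ct'\le2\langle v,y\rangle-ct$ for all $(y',t')\in\mathcal K$. Since $t'$ can be arbitrarily large, $c\ge0$. If $c=0$, then $\langle v,e(rv)\rangle$ is bounded above, whereas \eqref{eq:expand} gives $2\langle v,e(rv)\rangle\ge\delta r\|v\|^2\to\infty$ as $r\to\infty$. If $c>0$, rescale to $c=1$ and take $x=v$. Then
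\[
\delta\|v\|^2\le2\langle v,y\rangle-t\le\delta\|v\|^2+\|y\|^2/\delta-t,
\]
again a contradiction.

Hence each $y$ has a finitely supported input law for which the output has mean $y$ and second moment at most $\frac{16}{9\delta}\|y\|^2$. For $y=0$, the input $0$ works. To ensure measurability, first round each coordinate of $y$ without bias to one of the two adjacent signed powers of two, leaving zeros unchanged. This multiplies the second moment by at most $\frac98$ \citep{Horvath19b}. The rounded vector lies in a countable set, and we fix one input law for each point of that set.
\end{proof}

For a general $Q$ the lemma only asserts existence, but $X_y$ is explicit for the usual compressors. If $\E Q(x)=\delta x$, take $X_y=y/\delta$. For TopK, take $X_y=\frac dK\mathrm{RandK}(y)$, which TopK leaves unchanged. For RTopK and NTopK of \citet{Qian21}, multiply this input by their scaling constant $\omega+1$. The reduction uses only the worst-case parameter $\delta$, so it gives up any practical advantage of choosing coordinates greedily.

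\section{Multilevel Compressed Katyusha}

The momentum of Katyusha \citep{AllenZhu18} pays for the product of two quantities: the variance constant of the gradient estimator, and the number of steps for which the reference point is kept. For a compressed SVRG estimator with $b=1$ these are about $L/(\delta n)$ and $m$, so the costs of compression and sampling multiply. We instead write the gradient as a telescoping sum over reference points of ages $2,4,8,\dots$. A difference between older points changes less often, which leaves time to estimate it with more samples and more messages.

Several ingredients are known. Nested reference points were used for nonconvex finite sums by \citet{Zhou18}. Drawing one level of a telescoping sum at random is the device of \citet{Rhee15}. The learned shifts come from DIANA \citep{Mishchenko19}, and our top level compresses the same kind of vector as EC-LSVRG. The two-phase weights for $\mu=0$ and the treatment of strong convexity in $f$ follow \citet{Lan19}. What we add is one momentum term per level, together with a way to send the estimates in advance that keeps the search direction conditionally unbiased at every step.

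\paragraph{Levels.} The method proceeds in \emph{steps} $k=0,1,\dots$, each of which takes several iterations. Set
\begin{equation}\label{eq:SJ}
S=\left\lceil\frac2\delta\right\rceil,\qquad
J=\left\lfloor\log_2\min\left\{S,\ 2\sqrt{nL_f/\bar L}\right\}\right\rfloor,\qquad
q=2^J,\qquad M=\left\lceil\frac{m}{bS}\right\rceil.
\end{equation}
Since $\bar L\le nL_f$, we have $J\ge1$. The budget of level $j\in\{0,\dots,J\}$ is
\[
s_j=\frac{\pi_j2^jS}{q}\le S,\qquad\text{where}\qquad \pi_j=\max\left\{\frac1J,\ 2^{(j-J)/2}\right\}.
\]

\paragraph{Reference points.} Let $(A_k)_{k\in\mathbb Z}$ be positive increasing weights, and let $y^k$ be the main iterates, with $y^k=x^0$ for $k\le0$. Define lags $\ell_j=2^j$ for $0\le j\le J$, $\ell_{J+1}=Mq$ and $\ell_{J+2}=2q$. For $j\le J+1$, a \emph{$j$-block} is a run of $\ell_j$ steps that starts at a multiple of $\ell_j$. If the $j$-block containing $k$ starts at $\bar k$, put
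\begin{equation}\label{eq:w}
w_j^k=\frac{\sum_{i=\bar k-\ell_j+1}^{\bar k}A_iy^i}{\sum_{i=\bar k-\ell_j+1}^{\bar k}A_i}\quad(0\le j\le J+1),\qquad w_{J+2}^k=w_J^{k-q}.
\end{equation}
In particular $w_0^k=y^k$. Let $x^k$ be the point at which the gradient is needed, and write $v_0^k=x^k$ and $v_j^k=w_j^k$ for $j\ge1$. Node $\tau$ has a shift $h_\tau^k$, and one \emph{list} of $m$ vectors for each level:
\begin{equation}\label{eq:lists}
u_{j,\tau,i}^k=\nabla f_i^{(\tau)}(v_j^k)-\nabla f_i^{(\tau)}(v_{j+1}^k)+
\begin{cases}0,&j<J,\\ \nabla f^{(\tau)}(v_{J+1}^k)-h_\tau^k,&j=J,\end{cases}
\qquad i\in[m].
\end{equation}
The means of the $J+1$ lists add up to $\nabla f^{(\tau)}(x^k)-h_\tau^k$. The shift changes only when $q$ divides $k$, so the list of level $j$ is constant on each $j$-block.

\paragraph{Packets.} A \emph{packet of size $s$} for a list is formed as follows. The node averages $sb$ entries drawn uniformly with replacement, and broadcasts $s$ independent copies of $C(\cdot)$ applied to this average. The packet is the mean of these $s$ messages. It costs at most $3s$ iterations.

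In each step, a node selects level $j$ with probability $2^{-j-1}$ and uses one packet of that level. No packet is used twice. If the level has already been selected $\nu$ times in the current $j$-block, the packet used is $Y_{j,\tau,\nu}$, of size $\lceil2^{-\nu}s_j\rceil$. Packets of size above one are sent at the start of the block, and the others on demand. Halving the sizes bounds the work of every node deterministically. It costs only a constant factor in variance, because $\nu$ is rarely large.

\paragraph{Momentum.} With $\alpha=q^2\bar L/n$ and $\beta=q^2L/(nSb)$, let
\[
V_j=280\left(2^{(j-J)/2}\alpha+J^2\beta\right)\quad(1\le j\le J),\qquad V_{J+1}=280M\beta,\qquad V_{J+2}=280\alpha.
\]
Given a rate $\theta>0$, define
\[
\cL=2L_f+\sum_{j=1}^{J+2}V_je^{\theta\ell_j},\qquad c_j=\frac{V_je^{\theta\ell_j}}{\ell_j\cL}\quad(j\ge1),\qquad c_0=1-\sum_{j=1}^{J+2}c_j.
\]
The $c_j$ are positive and sum to one, and $\sum_{j\ge0}c_j\ell_j\le2$. Finally, given $\Gamma_0>0$, put
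\begin{equation}\label{eq:a}
B_j^k=c_jA_{k+1-\ell_j},\qquad a_k=A_{k+1}-\sum_{j=0}^{J+2}B_j^k>0,\qquad\Gamma_{k+1}=\Gamma_k+\mu a_k.
\end{equation}
Algorithm~\ref{alg:mck} collects these pieces. Its update of $z^k$ is one proximal step for $\psi$.

\begin{algorithm}[t]
\caption{Multilevel compressed Katyusha (MC-Katyusha)}
\label{alg:mck}
\begin{algorithmic}[1]
\STATE {\bfseries Parameters:} rate $\theta$; weights $(A_k)$; $\Gamma_0$; number of steps $N$
\STATE {\bfseries Initialization:} $z^0=x^0$; $y^k=x^0$ for $k\le0$; $h_\tau^k=0$ for $k<0$
\FOR{$k=0,\dots,N-1$}
\STATE $x^k=\big(a_kz^k+\sum_{j=0}^{J+2}B_j^kw_j^k\big)/A_{k+1}$
\FOR{$\tau=1,\dots,n$ in parallel}
\STATE If $Mq\mid k$, compute and store $\nabla f^{(\tau)}(w_{J+1}^k)$
\STATE If $q\mid k$, send a packet $Z_\tau$ of size $4S$ for the level-$J$ list formed with the old shift $h_\tau^{k-1}$, and set $h_\tau^k=h_\tau^{k-1}+Z_\tau$; otherwise set $h_\tau^k=h_\tau^{k-1}$
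\STATE For each $j\le J$ with $2^j\mid k$, reset $\nu_{j,\tau}=0$ and send new packets $Y_{j,\tau,\nu}$ for all $\nu\ge0$ with $2^\nu<s_j$
\STATE Using the common seed, select level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, independently over nodes and steps; with the remaining probability set $g_\tau^k=0$ and skip the next two lines
\STATE Let $\nu=\nu_{j,\tau}$; if $2^\nu\ge s_j$, send a new packet $Y_{j,\tau,\nu}$ of size one
\STATE $g_\tau^k=2^{j+1}Y_{j,\tau,\nu}$; \ $\nu_{j,\tau}=\nu+1$
\ENDFOR
\STATE $g^k=\frac1n\sum_{\tau=1}^n(h_\tau^k+g_\tau^k)$
\STATE $z^{k+1}=\arg\min_z\left\{a_k\left(\langle g^k,z\rangle+\psi(z)+\frac{\mu_f}2\|z-x^k\|^2\right)+\frac{\Gamma_k}2\|z-z^k\|^2\right\}$
\STATE $y^{k+1}=x^k+\frac{a_k}{A_{k+1}}(z^{k+1}-z^k)$
\ENDFOR
\STATE {\bfseries Output:} $y^N$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence of MC-Katyusha}

One pair of assumptions covers the composite and the smooth case.

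\begin{assumption}\label{as:Q}
$Q$ is a known compressor satisfying \eqref{eq:contraction}, and different calls of $Q$ use independent randomness.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i^{(\tau)}$ is convex. The functions $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$ have Lipschitz gradients with constants $L_f$, $\bar L$ and $L$, where $0<L_f\le\bar L\le nL_f$ and $\bar L\le L\le m\bar L$. The functions $f$ and $\psi$ are strongly convex with parameters $\mu_f,\mu_\psi\ge0$, and $\mu:=\mu_f+\mu_\psi\le L_f$.
\end{assumption}

The smallest smoothness constants always satisfy the stated relations among themselves. Independence is automatic for deterministic compressors such as TopK. It is not needed for \eqref{eq:source}, but \eqref{eq:main} is impossible without it; see Section~\ref{sec:lower}.

The first theorem holds for general weights.

\begin{theorem}\label{th:general}
Let Assumptions~\ref{as:Q} and~\ref{as:f} hold, and let $0<\theta\le\frac1{3q}$. Suppose that $0<A_k<A_{k+1}\le e^\theta A_k$ for all $k\in\mathbb Z$, and that $\cL a_k^2\le\Gamma_kA_{k+1}$ for all $k\ge0$. Then for $N\ge1$,
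\[
A_N\,\E[P(y^N)-P(x^*)]\le2A_0\Psi_0+\frac{\Gamma_0}2\|x^0-x^*\|^2.
\]
In every run, the $N$ steps take at most $70NS/q+37S+m/b$ iterations.
\end{theorem}

Two choices of the weights give the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:Q} and~\ref{as:f} hold.

\noindent (i) Let $\mu>0$. Take $A_k=e^{\theta k}$, $\Gamma_0=\mu$ and
\[
\theta=\frac1{200}\min\left\{\frac1q,\ \sqrt{\frac{\mu}{L_f+\alpha+J^3\beta}},\ \frac{\ln(1+X)}{Mq}\right\},\qquad X=\sqrt{\frac{nMSb\mu}{L}}.
\]
Then $\E[P(y^N)-P(x^*)]\le3e^{-\theta N}\Psi_0$. For $0<\epsilon\le\frac12$, the number of iterations needed for expected error $\epsilon\Psi_0$ is bounded by \eqref{eq:main}.

\noindent (ii) Let $\mu=0$. Take $\theta=\frac1{3Mq}$, $\Gamma_0=4\theta^2\cL$ and $A_k=\varphi(k-N/2)$, where $\varphi(t)=e^{\theta t}$ for $t\le0$ and $\varphi(t)=(1+\theta t/2)^2$ for $t\ge0$. Then
\[
\E[P(y^N)-P(x^*)]\le2e^{-\theta N/2}\Psi_0+\frac{32\cL\|x^0-x^*\|^2}{N^2}.
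\]
The number of iterations needed for expected error $\epsilon$ is bounded by \eqref{eq:main0}.
\end{theorem}

\noindent{\bf Remark.} To check the comparisons made in the introduction, let $\cT_1=\frac1\delta\sqrt{\bar L/(n\mu)}$ and $\cT_2=\frac1b\sqrt{mL/(n\mu)}$. Both are at most $\cT$, and
\[
\frac{\cE^2}{\cT_1^2}=J^3\cdot\frac{\delta m}{b}\cdot\frac{L}{m\bar L},\qquad\frac{\cE^2}{\cT_2^2}=J^3\cdot\frac{b}{\delta m}.
\]
If both ratios exceed one, then \eqref{eq:window} holds. Since $J^3\delta=O(1)$, the first ratio also shows that $\cE=O(\cT)$ whenever $L=O(b\bar L)$. Multiplying the ratios gives $\cE\le J^{3/2}\sqrt{\cT_1\cT_2}\le J^{3/2}\cT$.

In particular $\cE\le J^3\cT_1+\cT_2$, and $J^3\le4q\le8\sqrt{nL_f/\bar L}$. For $b=\lceil pm\rceil$ this yields
\[
\cT+\cE=O\left(\frac1\delta\sqrt{\frac{L_f}\mu}+\frac mb+\cT_2\right)=O\left(\frac{L_f}{\delta\mu}+\frac1p+\frac L{n\mu}\right).
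\]
The right side is the order of the smallest bound of \citet{Qian21}, which they prove for $\psi=0$ and $\E Q(x)=\delta x$.

\section{Lower Bound}\label{sec:lower}

In this section $Q$ is the \emph{erasure compressor}: $Q(x)=x$ with probability $\delta$ and $Q(x)=0$ otherwise, independently over calls. It satisfies Assumption~\ref{as:Q} and also $\E Q(x)=\delta x$. An algorithm is any measurable randomized procedure that conforms to Definition~\ref{def:iteration}. It may query arbitrary points, adapt its queries within an iteration, and encode anything in its messages.

\begin{theorem}\label{th:lower}
Let $n\ge2$, $b\in[m]$ and $\delta\in(0,1]$. Let $L_f,\bar L,L$ and $\mu>0$ satisfy the inequalities in Assumption~\ref{as:f}, and let $0<\epsilon\le(\mu/L_f)^2(75mn)^{-6}$. Suppose that in every dimension some algorithm runs for $T$ iterations and returns $\hat x$ with $\E[P(\hat x)-P(x^*)]\le\epsilon\Psi_0$ on all problems that satisfy Assumption~\ref{as:f} with $\mu_\psi=\mu$. Then, for an absolute constant $c>0$,
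\[
T\ge c\left(\frac mb+\cT\ln\frac1\epsilon\right).
\]
\end{theorem}

The individual terms have known counterparts. \citet{He23b} proved the compression terms for linear-span methods with full gradients. The sampling term corresponds to the single-machine bounds of \citet{Woodworth16} and \citet{Hannah18}; the logarithmic denominator is due to the latter. Theorem~\ref{th:lower} establishes all terms in one model, for all admissible $(L_f,\bar L,L)$ and for unrestricted algorithms.

The proof splits the chain of \citet{Nesterov04} between nodes as in \citet{Arjevani15}, and hides it with random directions and flat regions as in \citet{Woodworth16}. Erasures also serve as the hard compressor in \citet{Yang26}.

If all nodes share one erasure coin per iteration, case~(I) of the proof combined with the counting in case~(II) gives $T=\Omega(\frac1\delta\sqrt{L_f/\mu}\ln\frac1\epsilon)$. This agrees with \citet{He23a}, and shows that Theorem~\ref{th:main} requires independence.

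\clearpage
\appendix
\part*{Appendix}

\section{Proofs for MC-Katyusha}

\subsection{Lemmas}

The hypotheses of Theorem~\ref{th:general} are in force throughout this subsection. Write $\Delta(x)=P(x)-P(x^*)$ and $D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0$, and set
\[
D_j^k=D(v_j^k,x^k),\qquad\xi^k=g^k-\nabla f(x^k),\qquad H^k=\frac1n\sum_{\tau=1}^n\|\nabla f^{(\tau)}(w_J^k)-h_\tau^k\|^2.
\]
Thus $D_0^k=0$, and $H^k=G^2$ for $k<0$. The points $z^k$, $y^k$ and $w_j^k$ all lie in $\operatorname{dom}\psi$.

A convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(u)-\nabla\phi(x)\|^2\le2L(\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle)$ \citep[Theorem~2.1.5]{Nesterov04}. Inserting the gradient at $x$ and averaging gives, for all $u,v,x$,
\begin{equation}\label{eq:coco}
\begin{aligned}
\frac1n\sum_\tau\|\nabla f^{(\tau)}(u)-\nabla f^{(\tau)}(v)\|^2&\le4\bar L\,(D(u,x)+D(v,x)),\\
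\frac1{mn}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(u)-\nabla f_i^{(\tau)}(v)\|^2&\le4L\,(D(u,x)+D(v,x)).
\end{aligned}
\end{equation}

The first lemma is the usual Katyusha inequality, written for several reference points.

\begin{lemma}\label{lm:step}
For every $k\ge0$,
\begin{align*}
A_{k+1}\Delta(y^{k+1})+\frac{\Gamma_{k+1}}2\|z^{k+1}-x^*\|^2
&\le\sum_{j=0}^{J+2}B_j^k\left(\Delta(w_j^k)-D_j^k\right)+\frac{\Gamma_k}2\|z^k-x^*\|^2\\
&\quad+\frac{A_{k+1}}{\cL}\|\xi^k\|^2-a_k\langle\xi^k,z^k-x^*\rangle.
\end{align*}
\end{lemma}

\begin{proof}
We drop the index $k$ and write $A=A_{k+1}$, $z^+=z^{k+1}$, $y^+=y^{k+1}$. Then $Ay^+=az^++\sum_jB_jw_j$ and $A=a+\sum_jB_j$. Also $L_fa^2/(2A)\le\Gamma/4$, because $\cL\ge2L_f$. Smoothness of $f$ and convexity of $\psi$ therefore give
\[
AP(y^+)\le\sum_jB_j\left(P(w_j)-D(w_j,x)\right)+a\left(f(x)+\langle\nabla f(x),z^+-x\rangle+\psi(z^+)\right)+\frac\Gamma4\|z^+-z\|^2.
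\]
The function minimized by $z^+$ is $\Gamma_{k+1}$-strongly convex. Comparing its values at $z^+$ and $x^*$,
\[
a\left(\langle g,z^+-x^*\rangle+\psi(z^+)-\psi(x^*)\right)\le\frac{a\mu_f}2\|x^*-x\|^2+\frac\Gamma2\|z-x^*\|^2-\frac\Gamma2\|z^+-z\|^2-\frac{\Gamma_{k+1}}2\|z^+-x^*\|^2.
\]
Add the two inequalities and use $f(x)+\langle\nabla f(x),x^*-x\rangle+\frac{\mu_f}2\|x^*-x\|^2\le f(x^*)$ and $D(w_j,x)\ge D_j$. This yields the claim with $-a\langle\xi,z^+-z\rangle-\frac\Gamma4\|z^+-z\|^2$ in place of $\frac A\cL\|\xi\|^2$. That expression is at most $\frac{a^2}\Gamma\|\xi\|^2\le\frac A\cL\|\xi\|^2$.
\end{proof}

\begin{lemma}\label{lm:packet}
Let a list $(u_i)_{i\in[m]}$ have mean $\bar u$ and variance $\sigma^2=\frac1m\sum_i\|u_i-\bar u\|^2$. A packet $Y$ of size $s$ for this list satisfies
\[
\E Y=\bar u,\qquad\E\|Y\|^2\le\left(1+\frac Ss\right)\left(\|\bar u\|^2+\frac{\sigma^2}{sb}\right).
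\]
\end{lemma}

\begin{proof}
The sample average $U$ has mean $\bar u$ and second moment $\|\bar u\|^2+\sigma^2/(sb)$. Given $U$, Lemma~\ref{lm:debias} shows that $Y$ has mean $U$ and variance at most $\frac Ss\|U\|^2$.
\end{proof}

Gradients and proximal maps are Lipschitz, so Lemma~\ref{lm:packet} and induction show that all vectors in the algorithm have finite second moments. Let $\cF_k$ be generated by the level selections and the packets \emph{used} in the steps before $k$, together with the shift packets $Z_\tau$ of the steps up to and including $k$. The points $x^k,z^k,w_j^k$, the lists \eqref{eq:lists}, and the counters $\nu_{j,\tau}$ just before the selection in step $k$ are $\cF_k$-measurable.

\begin{lemma}\label{lm:variance}
We have $\E[\xi^k\mid\cF_k]=0$ and
\[
\E\|\xi^k\|^2\le\E\left[\sum_{j=0}^{J-1}\frac{32\alpha}{q\pi_j}(D_j^k+D_{j+1}^k)+\sum_{j=0}^{J}\frac{80\beta}{2^j\pi_j^2}(D_j^k+D_{j+1}^k)+\frac{8q}nH^k\right].
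\]
\end{lemma}

\begin{proof}
Let $\bar u_{j,\tau}$ and $\sigma_{j,\tau}^2$ be the mean and variance of the level-$j$ list of node $\tau$ in step $k$. A packet is a function of its list and of its own independent randomness. The list has not changed since the start of the block. Which packets were used earlier depends only on the level selections, and unused packets do not enter any iterate. So, given $\cF_k$ and the selections in step $k$, the packets used in step $k$ are independent and are distributed as freshly drawn packets for the current lists.

It follows that, given $\cF_k$, the vectors $g_\tau^k$ are independent with means $\sum_j\bar u_{j,\tau}=\nabla f^{(\tau)}(x^k)-h_\tau^k$. This proves the first claim. The size $s=\lceil2^{-\nu}s_j\rceil$ satisfies $2^{-\nu}s_j\le s\le S$, so $1+S/s\le2S/s$. By Lemma~\ref{lm:packet},
\[
\E[\|\xi^k\|^2\mid\cF_k]\le\frac1{n^2}\sum_\tau\sum_{j=0}^J2^{j+1}\cdot2S\left(\frac{2^{\nu_{j,\tau}}}{s_j}\|\bar u_{j,\tau}\|^2+\frac{4^{\nu_{j,\tau}}}{s_j^2b}\sigma_{j,\tau}^2\right).
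\]
The counter $\nu_{j,\tau}$ is binomial with fewer than $2^j$ trials and success probability $2^{-j-1}$. Hence $\E2^{\nu_{j,\tau}}\le e^{1/2}<2$ and $\E4^{\nu_{j,\tau}}\le e^{3/2}<5$. It depends only on selections made within the current $j$-block, so it is independent of the list, which was fixed before them. Substituting $s_j=\pi_j2^jS/q$, we get
\[
\E\|\xi^k\|^2\le\frac1{n^2}\sum_\tau\sum_{j=0}^J\E\left[\frac{8q}{\pi_j}\|\bar u_{j,\tau}\|^2+\frac{20q^2}{2^j\pi_j^2Sb}\sigma_{j,\tau}^2\right].
\]
By \eqref{eq:coco}, $\frac1n\sum_\tau\|\bar u_{j,\tau}\|^2\le4\bar L(D_j^k+D_{j+1}^k)$ for $j<J$. For $j=J$ this average equals $H^k$, and $\pi_J=1$. Adding a fixed vector to a list does not change its variance, so \eqref{eq:coco} also gives
\begin{equation}\label{eq:sigma}
\frac1n\sum_\tau\sigma_{j,\tau}^2\le4L(D_j^k+D_{j+1}^k),\qquad0\le j\le J.
\end{equation}
Inserting these bounds completes the proof.
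\end{proof}

The next lemma eliminates the shift error $H^k$.

\begin{lemma}\label{lm:sum}
For every $N\ge1$,
\[
\sum_{k=0}^{N-1}A_{k+1}\E\|\xi^k\|^2\le\frac{24\alpha A_0G^2}{\bar L}+\sum_{k=0}^{N-1}A_{k+1}\sum_{j=1}^{J+2}\frac{V_j}{\ell_j}\E D_j^k.
\]
\end{lemma}

\begin{proof}
Fix $k\ge0$ and consider the packet $Z_\tau$ sent at the start of the $J$-block containing $k$. Its list has mean $\bar u=\nabla f^{(\tau)}(w_J^k)-h_\tau^{k-q}$ and variance $\sigma_{J,\tau}^2$. Moreover $h_\tau^k-\nabla f^{(\tau)}(w_J^k)=Z_\tau-\bar u$. By Lemma~\ref{lm:packet} with $s=4S$, the second moment of this vector, given the list, is at most
\[
\frac14\|\bar u\|^2+\frac{5\sigma_{J,\tau}^2}{16Sb}\le\frac12\|\nabla f^{(\tau)}(w_J^{k-q})-h_\tau^{k-q}\|^2+\frac12\|\nabla f^{(\tau)}(w_J^k)-\nabla f^{(\tau)}(w_{J+2}^k)\|^2+\frac{5\sigma_{J,\tau}^2}{16Sb}.
\]
Take expectations, average over $\tau$, and apply the pointwise bounds \eqref{eq:coco} and \eqref{eq:sigma}. This gives
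\[
\E H^k\le\frac12\E H^{k-q}+\frac14\E U^k,\qquad U^k:=8\bar L(D_J^k+D_{J+2}^k)+\frac{5L}{Sb}(D_J^k+D_{J+1}^k).
\]
Let $\Sigma=\sum_{k=0}^{N-1}A_{k+1}\E H^k$. Since $A_{k+1}\le e^{1/3}A_{k+1-q}\le\frac32A_{k+1-q}$, we obtain
\[
\Sigma\le\frac34\left(qA_0G^2+\Sigma\right)+\frac14\sum_{k=0}^{N-1}A_{k+1}\E U^k,\qquad\text{so}\qquad\Sigma\le3qA_0G^2+\sum_{k=0}^{N-1}A_{k+1}\E U^k.
\]

Now sum Lemma~\ref{lm:variance} with weights $A_{k+1}$ and insert this bound. The constant term is $24q^2A_0G^2/n=24\alpha A_0G^2/\bar L$, and
\[
\frac{8q}nU^k=\frac{64\alpha}q(D_J^k+D_{J+2}^k)+\frac{40\beta}q(D_J^k+D_{J+1}^k).
\]
It remains to check that $\ell_j$ times the total coefficient of $D_j^k$ is at most $V_j$. We use $\pi_j\ge2^{(j-J)/2}$ in the terms with $\alpha$, and $\pi_j\ge1/J$ in those with $\beta$.
\begin{itemize}
\item For $1\le j\le J$, level $j-1$ contributes at most $46\cdot2^{(j-J)/2}\alpha+160J^2\beta$. The other terms contribute at most $32\cdot2^{(j-J)/2}\alpha+80J^2\beta$ if $j<J$, and $64\alpha+120\beta$ if $j=J$.
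\item For $j=J+1$ the product is $120M\beta$.
\item For $j=J+2$ it is $128\alpha$.
\end{itemize}
In each case the total is at most $V_j$.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}

Let $j\le J+1$. As $k$ runs over the $j$-block starting at $\bar k$, the index $k+1-\ell_j$ runs over $\bar k-\ell_j+1,\dots,\bar k$. By \eqref{eq:w}, \eqref{eq:a} and convexity of $P$,
\[
\sum_{k=\bar k}^{\bar k+\ell_j-1}B_j^k\Delta(w_j^k)\le c_j\sum_{i=\bar k-\ell_j+1}^{\bar k}A_i\Delta(y^i).
\]
For $j=J+2$ the same holds on each $J$-block, with $i$ running over $\bar k-2q+1,\dots,\bar k-q$. Sum over the blocks that meet $\{0,\dots,N-1\}$. For a fixed $j$ the ranges of $i$ are disjoint and lie in $[1-\ell_j,N-1]$. Since $\Delta\ge0$, $\sum_jc_j=1$ and $\sum_jc_j\ell_j\le2$,
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{N-1}\sum_{j=0}^{J+2}B_j^k\Delta(w_j^k)\le2A_0\Delta(x^0)+\sum_{i=1}^{N-1}A_i\Delta(y^i).
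\end{equation}

Sum Lemma~\ref{lm:step} over $k<N$, apply \eqref{eq:telescope} and take expectations. The inner products vanish by Lemma~\ref{lm:variance}, which leaves
\[
A_N\E\Delta(y^N)\le2A_0\Delta(x^0)+\frac{\Gamma_0}2\|x^0-x^*\|^2+\sum_{k=0}^{N-1}\E\left[\frac{A_{k+1}}\cL\|\xi^k\|^2-\sum_{j=1}^{J+2}B_j^kD_j^k\right].
\]
For $j\ge1$ we have $B_j^k\ge c_je^{-\theta\ell_j}A_{k+1}=A_{k+1}V_j/(\ell_j\cL)$. By Lemma~\ref{lm:sum} and $\cL\ge280\alpha$, the last sum is at most $A_0G^2/\bar L$. This proves the error bound.

For the cost, we reserve the following numbers of iterations on every node:
\begin{itemize}
\item $\lceil m/b\rceil\le MS$ per $(J+1)$-block, for the full local gradient;
\item $12S$ per $J$-block, for the shift packet;
\item $12s_j$ per $j$-block, $0\le j\le J$, for the packets sent in advance, whose sizes add up to at most $\sum_{\nu\ge0}2\cdot2^{-\nu}s_j=4s_j$;
\item $3$ per step, for the packet sent on demand, of which there is at most one.
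\end{itemize}
At most $N/\ell_j+1$ $j$-blocks are started. We have $q\le S$, $\sum_js_j\le2S$ and $\sum_j\pi_j\le1+(1-2^{-1/2})^{-1}\le4.5$. The total is therefore at most
\[
(1+12+54+3)\frac{NS}q+MS+12S+24S\le\frac{70NS}q+37S+\frac mb.
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}

In both parts $\theta\le\frac1{3q}$, so $e^{\theta\ell_j}\le2$ for $j\ne J+1$. Summing the $V_j$ gives
\begin{equation}\label{eq:Lbound}
\cL\le2500(L_f+\alpha+J^3\beta)+280M\beta e^{\theta Mq}.
\end{equation}
By \eqref{eq:SJ}, $S/q\le\max\{2,S\sqrt{\bar L/(nL_f)}\}$. Together with $S\le3/\delta$, this gives
\begin{equation}\label{eq:convert}
\frac Sq\sqrt{L_f+\alpha+J^3\beta}=O\left(\sqrt{L_f}+\frac1\delta\sqrt{\frac{\bar L}n}+\sqrt{\frac{J^3L}{\delta bn}}\right).
\end{equation}

\noindent(i) From $a_k=\sum_jc_j(A_{k+1}-A_{k+1-\ell_j})$ we get $A_{k+1}-A_k\le a_k\le2\theta A_{k+1}$. The lower bound implies $\Gamma_k\ge\mu A_k$. As $4e^\theta\le5$, the condition $\cL a_k^2\le\Gamma_kA_{k+1}$ follows once we show $5\theta^2\cL\le\mu$.

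Put $t=\theta Mq$. Then $te^{t/2}\le e^t-1\le(1+X)^{1/200}-1\le X/200$, and $\beta/(Mq^2)=\mu/X^2$. By \eqref{eq:Lbound},
\[
5\theta^2\cL\le\frac{12500}{200^2}\mu+1400\,t^2e^t\frac{\mu}{X^2}\le\frac{13900}{200^2}\mu\le\mu.
\]
Theorem~\ref{th:general} and $\frac\mu2\|x^0-x^*\|^2\le\Delta(x^0)$ now give $\E\Delta(y^N)\le3e^{-\theta N}\Psi_0$.

With $N=\lceil\theta^{-1}\ln(3/\epsilon)\rceil$, the number of iterations is $O(\frac mb+\frac S{q\theta}\ln\frac1\epsilon)$, where
\[
\frac S{q\theta}\le200\left(S+\frac Sq\sqrt{\frac{L_f+\alpha+J^3\beta}\mu}+\frac{MS}{\ln(1+X)}\right).
\]
The first two terms are $O(\cT+\cE)$ by \eqref{eq:convert}. If $m\ge bS$, then $m\le MSb\le2m$, so the third term is at most twice the last term of $\cT$. If $m<bS$, then $M=1$, and $\ln(1+X)\ge X/(1+X)$ bounds the third term by $S+\sqrt{SL/(bn\mu)}=O(\frac1\delta+\cE)$. This proves \eqref{eq:main}.

\medskip\noindent(ii) The function $\varphi$ is convex and increasing, and $\varphi'=\theta\min\{\varphi,\sqrt\varphi\}$. Hence $A_{k+1}\le e^\theta A_k$ and
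\[
a_k\le\sum_jc_j\ell_j\,\varphi'(k+1-N/2)\le2\theta\sqrt{A_{k+1}},
\]
so Theorem~\ref{th:general} applies. The error bound follows from $A_0=e^{-\theta N/2}$ and $A_N\ge\max\{1,\theta^2N^2/16\}$.

Thus $N=O(Mq\ln(2+\Psi_0/\epsilon)+\|x^0-x^*\|\sqrt{\cL/\epsilon})$ steps suffice. Multiply by $S/q$ and use \eqref{eq:Lbound}, \eqref{eq:convert}, $MS\le\frac mb+S$ and
\[
\frac Sq\sqrt{M\beta}=\sqrt{\frac{MSL}{bn}}\le\frac1b\sqrt{\frac{mL}n}+\sqrt{\frac{SL}{bn}}.
\]
This gives \eqref{eq:main0}.\hfill$\square$

\section{Proofs for the Lower Bound}

\subsection{Lemmas}

Fix a length $R\ge1$, a scale $\Lambda>0$, a number $0<\eta\le1/(11Rmn)$ and a dimension $d>R$. Let $u_0$ be the first coordinate vector, and let $u_1,\dots,u_R$ be a uniformly random orthonormal family in $u_0^\perp$. We call each $r\in[R]$ a \emph{link}. For $E\subseteq[R]$ define
\[
\chi_r(x)=\langle u_{r-1}-u_r,x\rangle-2\eta\sqrt{1+\|x\|^2},\qquad
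F_E(x)=\frac12\sum_{r\in E}\max\{\chi_r(x),0\}^2+\frac{3\eta R}2\|x\|^2.
\]
The flat region of a link widens with $\|x\|$, which is what allows queries of arbitrary norm. The hard instances are
\begin{equation}\label{eq:hard}
f_i^{(\tau)}=\Lambda F_{E_{i\tau}},\qquad\psi(x)=\frac\mu2\|x-u_0\|^2,\qquad x^0=0.
\end{equation}
The sets $E_{i\tau}$ may be random, but they are independent of $u_1,\dots,u_R$. Every link will belong to the same fixed fraction of the $mn$ sets, and $W$ denotes $\Lambda$ times that fraction. All component gradients vanish at $0$, and $P\ge0$. Hence $\Psi_0\le P(0)=\mu/2$.

\begin{lemma}\label{lm:smooth}
Each $F_E$ is convex. Let $\phi\ge1/(mn)$. If every link occurs in at most a fraction $\phi$ of some collection of sets $E$, then the average of the corresponding $F_E$ is $9\phi$-smooth.
\end{lemma}

\begin{proof}
Let $e_r=u_{r-1}-u_r$. The function $\frac12\max\{\chi_r,0\}^2$ is continuously differentiable. Its Hessian is $0$ where $\chi_r<0$, and $\nabla\chi_r\nabla\chi_r^\top+\chi_r\nabla^2\chi_r$ where $\chi_r>0$. We have
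\[
\chi_r(x)\le\sqrt2\|x\|,\qquad-\frac{2\eta}{\sqrt{1+\|x\|^2}}I\preceq\nabla^2\chi_r(x)\preceq0,\qquad\|\nabla\chi_r(x)-e_r\|\le2\eta.
\]
So this Hessian lies between $-3\eta I$ and $2e_re_r^\top+8\eta^2I$. Since $\sum_re_re_r^\top\preceq4I$, the Hessian of each $F_E$ is positive semidefinite, and that of the average is at most $(8\phi+11\eta R)I\preceq9\phi I$. Each $\chi_r$ is strictly concave, so it has at most two zeros on any line. Integrating the Hessian bounds along lines proves both claims.
\end{proof}

We track progress through an auxiliary \emph{truncated run} of the algorithm. It has a counter $r_\tau$ for each node and a counter $r_*$ for the broadcast messages. All start at $0$ and evolve as follows.
\begin{itemize}
\item A query of node $\tau$ to component $i$ is answered with $E_{i\tau}$ replaced by $E_{i\tau}\cap[r_\tau+1]$. If $r_\tau+1\in E_{i\tau}$, then $r_\tau$ increases by one.
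\item At the end of an iteration, $r_*$ is raised to the largest counter among the nodes whose message was not erased, if there are any. Then each $r_\tau$ is replaced by $\max\{r_\tau,r_*\}$.
\end{itemize}

\begin{lemma}\label{lm:chain}
Assume the hypotheses of Theorem~\ref{th:lower}, and suppose that the instances \eqref{eq:hard} satisfy Assumption~\ref{as:f}. Suppose also that, for every algorithm and all $\eta$ and $d$, the truncated run has $r_*<R$ after $T$ iterations with probability at least $p>0$. Let $\rho\in(0,1)$ solve $(1-\rho)^2/\rho=\mu/W$. Then
\[
\epsilon\ge\frac p8(1-\rho)^2\rho^{2R}.
\]
\end{lemma}

\begin{proof}
\emph{The minimizer.} Let $\bar x=\sum_{r=0}^R\bar x_ru_r$ with $\bar x_r=c(\rho^r+\rho^{2R+1-r})$, where $c$ is chosen so that $\sum_{r=0}^R\bar x_r=1$. Then $c\ge1-\rho$, the $\bar x_r$ decrease, $\|\bar x\|\le1$, and $\bar x_R\ge\zeta:=(1-\rho)\rho^R$. For $\eta=0$ we would have
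\[
\nabla P(\bar x)=\mu(\bar x-u_0)+W\sum_{r=1}^R(\bar x_{r-1}-\bar x_r)(u_{r-1}-u_r).
\]
The coefficients of $u_1,\dots,u_R$ vanish, because $\rho+\rho^{-1}-2=\mu/W$ and the formula for $\bar x_r$ gives $\bar x_{R+1}=\bar x_R$. All $R+1$ coefficients sum to $\mu(\sum_r\bar x_r-1)=0$, so the coefficient of $u_0$ vanishes too.

For $\eta>0$, the number $\|\nabla P(\bar x)\|$ does not depend on $d$ or on the choice of the $u_r$, and it tends to zero with $\eta$. As $\|x^*-\bar x\|\le\|\nabla P(\bar x)\|/\mu$, we can fix $\eta\le\zeta/8$ such that $\|x^*-\bar x\|\le\zeta/4$.

\emph{What the nodes know.} Let $\mathcal G_r$ be generated by $u_1,\dots,u_r$, the sets $E_{i\tau}$, the erasure coins and all the randomness of the algorithm. We claim that at each moment of the truncated run, the event $\{r_\tau\le r\}$ belongs to $\mathcal G_r$, and that on this event the counter and the state of node $\tau$ are $\mathcal G_r$-measurable. We claim the same for $r_*$ and the list of broadcast messages.

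The proof is by induction over time. A query and the resulting counter are determined by the node's state, its old counter and the sets $E_{i\tau}$. The answer involves only directions whose index is at most the new counter. After a broadcast, a counter is at most $r$ exactly when its old value and the counters of all nodes with unerased messages are at most $r$. In that case all messages are $\mathcal G_r$-measurable, since erased ones equal $0$. This proves the claim.

\emph{Coupling with the true run.} Call a query point $x$ of node $\tau$ \emph{bad} if $|\langle u_r,x\rangle|>\eta\|x\|$ for some $r>r_\tau$, where $r_\tau$ is the counter before the query. Define this for the output in the same way, using $r_*$. On $\{r_\tau\le r-1\}$ the point $x$ is $\mathcal G_{r-1}$-measurable. Given $\mathcal G_{r-1}$, the vector $u_r$ is uniform on the unit sphere of a subspace of dimension $d-r$. By Chebyshev's inequality and a union bound, the truncated run contains a bad point with probability at most
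\[
\frac{(nbT+1)R}{\eta^2(d-R)}.
\]
Choose $d$ so that this is at most $p/2$. At a query point that is not bad, $\chi_r(x)<0$ for all $r\ge r_\tau+2$, so the truncated answer is the true one. Thus, with probability at least $p/2$, the two runs coincide and $|\langle u_R,\hat x\rangle|\le\eta\|\hat x\|$.

\emph{The error.} On this event, $\|\hat x-\bar x\|\ge1\ge\zeta$ if $\|\hat x\|\ge2$, and $\|\hat x-\bar x\|\ge\zeta-2\eta$ otherwise. So $\|\hat x-x^*\|\ge\zeta/2$ and $P(\hat x)-P(x^*)\ge\mu\zeta^2/8$. Averaging the assumed guarantee over the random instance gives $\epsilon\mu/2\ge\frac p2\cdot\mu\zeta^2/8$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

All instances below have $\mu/(27mn)\le W\le L_f$. Therefore $1/\rho\le2+\mu/W\le29mn$, and
\[
\rho^2(1-\rho)^2=\frac{\rho^3\mu}W\ge\frac{\mu}{(29mn)^3L_f}\ge16\sqrt\epsilon.
\]
Lemma~\ref{lm:chain} then gives
\begin{equation}\label{eq:key}
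2p\,\rho^{2(R-1)}\le\sqrt\epsilon.
\end{equation}
Also $\sqrt{\mu/W}=\rho^{-1/2}-\rho^{1/2}\ge\rho^{-1/2}-1$, so $\ln(1/\rho)\le2\ln(1+\sqrt{\mu/W})$. If we can take $p=\frac12$ and $R=\lfloor T/t\rfloor+1$ for some $t>0$, then \eqref{eq:key} yields
\begin{equation}\label{eq:generic}
T\ge\frac{t}{8\ln\big(1+\sqrt{\mu/W}\big)}\ln\frac1\epsilon.
\end{equation}
In the following cases, the sets $E_{i\tau}$ that are not mentioned are empty, and the smoothness claims come from Lemma~\ref{lm:smooth}.

\medskip\noindent(I) \emph{Global smoothness.} Give the odd links to every component of $\lfloor n/2\rfloor$ nodes, and the even links to every component of $\lfloor n/2\rfloor$ other nodes. With $\Lambda=L_f/9$, all components are $L_f$-smooth and $W\ge L_f/27$.

No node holds two consecutive links. Hence $r_\tau\le r_*+1$ at all times, with equality only if node $\tau$ holds link $r_*+1$. So $r_*$ grows by at most one per iteration, and \eqref{eq:generic} holds with $t=1$. This gives $T=\Omega(\sqrt{L_f/\mu}\ln\frac1\epsilon)$.

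\medskip\noindent(II) \emph{Local smoothness.} Give the odd links to every component of node $1$, and the even links to every component of node $2$. Take $\Lambda=\bar L/9$. All components are $\bar L$-smooth, $f$ has smoothness $\bar L/n\le L_f$, and $W=\bar L/(9n)$.

As in (I), $r_*$ grows by at most one per iteration. It now grows only if the message of the unique holder of link $r_*+1$ is not erased. Thus $\E r_*\le\delta T$, and Markov's inequality gives \eqref{eq:generic} with $t=1/(2\delta)$. Hence $T=\Omega(\frac1\delta\sqrt{\bar L/(n\mu)}\ln\frac1\epsilon)$.

\medskip\noindent(III) \emph{Component smoothness.} Put each link into one component of node $1$, chosen uniformly and independently. Take $\Lambda=L/9$. The components are $L$-smooth, each $f^{(\tau)}$ has smoothness $L/m\le\bar L$, and $f$ has smoothness $L/(mn)\le L_f$. Here $W=L/(9mn)$ and $r_*\le r_1$.

Call link $r$ \emph{fast} if $r_1$ moves from $r-1$ to $r$ within $m/4$ queries of node $1$ after it reaches $r-1$. Fix all randomness except the location of link $r$. Until $r_1$ reaches $r$, the truncated run agrees with the one in which link $r$ belongs to no set, and that run does not depend on the location. So each link is fast with probability at most $\frac14$.

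Let $R=\lfloor8bT/m\rfloor+1$. If $r_1$ reaches $R$, then at least $R/2$ links are fast, since otherwise more than $Rm/8>bT$ queries are used. By Markov's inequality this has probability at most $\frac12$. Hence \eqref{eq:generic} holds with $t=m/(8b)$. Using $\ln(1+3s)\le3\ln(1+s)$,
\[
T=\Omega\left(\frac{m/b}{\ln\big(1+\sqrt{mn\mu/L}\big)}\ln\frac1\epsilon\right).
\]
This also gives $T=\Omega(m/b)$, because $\ln(1+\sqrt{mn\mu/L})\le\ln(1+\sqrt{mn})\le\ln\frac1\epsilon$.

\medskip\noindent(IV) \emph{The term $1/\delta$.} For $\delta>\frac12$ it is covered by (I). For $\delta\le\frac12$, take the instance of (II) with $R=1$. All messages of node $1$ are erased with probability $p=(1-\delta)^T\ge e^{-2\delta T}$, and then $r_*=0$. By \eqref{eq:key}, $T\ge\frac1{4\delta}\ln\frac1\epsilon$.

\medskip
Averaging these bounds proves the theorem.\hfill$\square$

\end{document}
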